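# A short proof of the optimality of LDA via the modified Cholesky decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The misclassification error of linear discriminant analysis (LDA) is studied when the precision matrix is estimated by the Lasso-penalized modified Cholesky decomposition (MCD). A short and self-contained proof is given for the optimality theorem of Gao, Wang and Kang (2023). The optimality conditions of the Lasso show that the fitted residuals are almost uncorrelated, and one inequality turns this fact into a bound on the error. Neither sparsity nor consistency of the Cholesky factors is used, and the same argument improves the rate to $\sqrt{p/n}$.

*Keywords:* Condition number; Misclassification error; Precision matrix; Variable ordering

## 1. Introduction

We revisit the theory of two-class linear discriminant analysis (LDA) when the number of variables $p$ grows with the sample size $n$. The LDA rule requires an estimate of the precision matrix $\Omega$. The modified Cholesky decomposition (MCD) of Pourahmadi (1999) supplies one through a sequence of regressions, which may be penalized by the Lasso (Huang et al., 2006). Gao et al. (2023) built an ensemble from such rules, and their main theorem states that each base rule asymptotically attains the Bayes error. Earlier analyses of plug-in rules are mainly of two kinds.

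Analyses of the first kind insert a convergence rate for the matrix estimate into an expansion of the error. For example, Shao et al. (2011) treated the sample and thresholded covariance matrices in this way, and Feng (2026, Section 5.4.2) gave a generic statement for plug-in rules. Gao et al. (2023) followed the expansion of Shao et al. (2011) and quoted two lemmas without proof. One is a limit for ratios of normal tails. The other, attributed to Kang and Deng (2020), is a Frobenius norm rate for the MCD estimate, and it carries all the information about the estimator.

Analyses of the second kind bound the error geometrically. Bickel and Levina (2004) controlled the independence rule by a condition number, and Durrant and Kabán (2015) did so for random projection ensembles. Girard (2008) worked with the angle between the estimated and optimal directions. To apply such a bound, one must still control the estimator at hand.

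In this paper, we take the second route and show that the MCD estimate can be controlled in a few deterministic lines. Without a penalty, the MCD returns the inverse sample covariance (see Rothman et al., 2010), because the successive residuals are orthogonal. With the penalty, the Karush–Kuhn–Tucker (KKT) conditions and the triangular shape of the Cholesky factor keep them almost orthogonal. The closest idea known to us is that of van de Geer et al. (2014, Section 2.1.1), who used the KKT conditions to show that the nodewise Lasso approximately inverts the sample covariance entrywise. Our other tools are a standard covering argument (Vershynin, 2012) and a classical bound on Mills' ratio, both proved below.

Section 2 describes the classifier, Section 3 states the theorem, and Section 4 compares the two proofs. The whole proof is in Appendix A.1.

## 2. Method

### 2.1. Model and classifier

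Let $x_1,\ldots,x_n\in\mathbb R^p$, $p\ge2$, be independent observations with labels $y_i\in\{0,1\}$ and $x_i\sim N(\mu_{y_i},\Sigma)$. Class $k$ has size $n_k$ and sample mean $\hat\mu_k$. Write $\Omega=\Sigma^{-1}$, $\delta=\mu_0-\mu_1$ and $\hat\delta=\hat\mu_0-\hat\mu_1$. With equal priors and a precision estimate $\hat\Omega$, the LDA rule assigns $x$ to class 1 when
$$\{x-(\hat\mu_0+\hat\mu_1)/2\}^{\mathrm T}\hat\Omega\hat\delta<0 .$$

Both $n_0$ and $n_1$ are of order $n$. This is assumed in Shao et al. (2011) and is used after Equation (14) of Gao et al. (2023). If the labels are drawn at random with equal priors, it holds with probability tending to one, and we condition on the labels.

Put $m=n-2$ and define the pooled sample covariance
$$S=\frac1m\sum_{i=1}^n(x_i-\hat\mu_{y_i})(x_i-\hat\mu_{y_i})^{\mathrm T}.$$
Then $mS$ is Wishart with $m$ degrees of freedom and scale $\Sigma$. Almost surely $\hat\delta\neq0$, and $S$ is positive definite when $p\le m$.

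### 2.2. Modified Cholesky decomposition

Fix a variable ordering, and relabel the variables so that it is $1,\ldots,p$. The MCD is $\Omega=T^{\mathrm T}D^{-1}T$, with $T$ unit lower triangular and $D$ diagonal. It is estimated by centering the data within classes and fitting a Lasso regression of each variable on its predecessors. That is, the $j$th row of $\hat T$ is the transpose of
$$\hat t_j=\arg\min_t\Big\{m\,t^{\mathrm T}St+\lambda_j\sum_{k<j}|t_k|\Big\},\qquad t=(t_1,\ldots,t_{j-1},1,0,\ldots,0)^{\mathrm T},\tag{1}$$
where $\lambda_j\ge0$ and $\lambda_1=0$. Since $m\,t^{\mathrm T}St$ is the residual sum of squares, this is criterion (7) of Gao et al. (2023). As in Kang and Deng (2020), the diagonal factor consists of the residual variances:
$$\hat d_j^2=\hat t_j^{\mathrm T}S\hat t_j,\qquad \hat D=\mathrm{diag}(\hat d_1^2,\ldots,\hat d_p^2).$$
The precision estimate is
$$\hat\Omega=\hat T^{\mathrm T}\hat D^{-1}\hat T=W^{\mathrm T}W,\qquad W=\hat D^{-1/2}\hat T .$$
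Using the divisor $n$ or $n-1$ in the residual variances multiplies $\hat\Omega$ by a scalar and gives the same classifier.

## 3. Theoretical properties

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The Bayes error, which is the smallest error of any rule, is
$$R=\Phi(-\Delta_p/2),\qquad \Delta_p=\sqrt{\delta^{\mathrm T}\Omega\delta}.$$
Conditionally on the training data, the Cholesky-based rule has error
$$R_n=\frac12\sum_{k=0}^1\Phi\left(\frac{(-1)^{k+1}\hat\delta^{\mathrm T}\hat\Omega(\mu_k-\hat\mu_k)-\hat\delta^{\mathrm T}\hat\Omega\hat\delta/2}{\sqrt{\hat\delta^{\mathrm T}\hat\Omega\Sigma\hat\Omega\hat\delta}}\right).\tag{2}$$
The following terminology is due to Shao et al. (2011).

**Definition 1.** The rule is *asymptotically optimal* if $R_n/R\xrightarrow{P}1$, and *asymptotically sub-optimal* if $R_n-R\xrightarrow{P}0$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A positive definite matrix $A$ has eigenvalues $sv_1(A)\ge\cdots\ge sv_p(A)$ and condition number $\kappa(A)=sv_1(A)/sv_p(A)$. Let $\varphi$ count the nonzero entries of $T$ below the diagonal. The conditions of Gao et al. (2023) are as follows, with positive constants $h_1$ and $h_2$.

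(C1) $1/h_1<sv_p(\Omega)\le sv_1(\Omega)<h_1$.

(C2) $\sum_{j}\lambda_j=O(\sqrt{\ln(p)/n})$.

(C3) $1/h_2\le\max_j\delta_j^2\le h_2$.

(C4) $(\varphi+p)\ln(p)/n=o(1)$.

Conditions (C1) and (C3) give $\Delta_p^2\ge1/(h_1h_2)$, and (C4) gives $p\le m$ for large $n$. We can now state their theorem.

**Theorem 1** (Gao et al., 2023). *Assume (C1)–(C4), and let $b_n=\sqrt{(\varphi+p)\ln(p)/n}$.*

(i) *$R_n=\Phi(-[1+O_p(b_n)]\Delta_p/2)$.*

(ii) *For bounded $\Delta_p$, the rule is asymptotically optimal, with $R_n/R-1=O_p(b_n)$.*

(iii) *For $\Delta_p\to\infty$, the rule is asymptotically sub-optimal.*

(iv) *For $\Delta_p\to\infty$ with $b_n\Delta_p^2\to0$, the rule is asymptotically optimal.*

Our proof uses (C2), (C4) and the definition of $b_n$ only through their immediate consequences
$$b_n\to0,\qquad \sqrt{p/n}=O(b_n),\qquad \frac{\sqrt p}{n}\sum_j\lambda_j=O(b_n).\tag{3}$$
It therefore gives three extensions with no further work.

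First, one may take $b_n=\sqrt{p/n}$ and replace (C4) by $p=o(n)$, however dense $T$ is. Since $\Delta_p^2=O(p)$, the rate condition in (iv) then holds whenever $p=o(n^{1/3})$.

Second, Theorem 1 remains true as stated if the sum of squares in (1) is divided by $n$. This amounts to replacing $\lambda_j$ by $n\lambda_j$, and (3) still holds for the original $b_n$.

Third, our bound on $R_n$ depends on the ordering only through $\sum_j\lambda_j$. The conclusions thus hold simultaneously for all $p!$ orderings when (C2) holds uniformly over them.

## 4. Discussion

We have proved Theorem 1 without comparing $\hat T$ with $T$ or $\hat D$ with $D$. The KKT conditions take the place of a consistency theorem for the penalized estimate. The single inequality (5) below takes the place of the stochastic expansions of the quadratic forms in (2), and one tail bound gives both (ii) and (iv).

The change of route also closes a gap. Lemma 1 of Gao et al. (2023) asserts that $\|\hat\Omega-\Omega\|_F=O_p(b_n)$ under (C1) and (C2). This is false as stated there, because (C2) makes the penalty too small to remove the noise. For $\Omega=I$ and $p=2\lfloor\sqrt n\rfloor$ we have $b_n\to0$, whereas every choice of penalties obeying (C2) gives
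$$\|\hat\Omega-\Omega\|_F\ge1-o_p(1).\tag{4}$$
Formula (4) is derived in Appendix A.2 and plays no part in the proof of Theorem 1.

Like the original theorem, our results concern the base classifiers with $p=o(n)$. They do not address $p>n$ or the gain from voting.

## Appendix A

### A.1. Proof of Theorem 1

We first prove two lemmas, on the matrices
$$\Gamma=WSW^{\mathrm T}\qquad\text{and}\qquad V=\Omega^{1/2}S\,\Omega^{1/2}.$$
Here $\Gamma$ is the sample correlation matrix of the Lasso residuals, and $V$ is the sample covariance of the standardized data. The first lemma is deterministic and the second is standard.

**Lemma 1.** *If $S$ is positive definite and $\varepsilon=\sqrt p\,\|S^{-1}\|\sum_j\lambda_j/m<1$, then $\|\Gamma-I\|_F\le\varepsilon/(1-\varepsilon)$.*

**Proof.** The diagonal entries of $\Gamma$ equal 1 by the definition of $\hat d_j$, and its $j$th column is $WS\hat t_j/\hat d_j$. The KKT conditions for (1) give
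$$|(S\hat t_j)_k|\le\frac{\lambda_j}{2m},\qquad k<j .$$
As $W$ is lower triangular, the first $j-1$ entries of the column involve only these coordinates of $S\hat t_j$. Also $1/\hat d_j=W_{jj}\le\|W\|$. So the part of the column above the diagonal has norm at most $\|W\|^2\sqrt p\,\lambda_j/(2m)$. Moreover,
$$\|W\|^2\le\|WS^{1/2}\|^2\,\|S^{-1}\|=\|\Gamma\|\,\|S^{-1}\|.$$
Summing over $j$, and doubling because $\Gamma$ is symmetric, we get
$$\|\Gamma-I\|_F\le\varepsilon\|\Gamma\|\le\varepsilon\,(1+\|\Gamma-I\|_F).\qquad\square$$

**Lemma 2.** *If $p/n\to0$, then $\|V-I\|=O_p(\sqrt{p/n})$.*

**Proof.** For a unit vector $u$ we have $m\,u^{\mathrm T}Vu\sim\chi^2_m$. For $|s|\le1/4$,
$$\ln E e^{s(\chi_1^2-1)}=-s-\tfrac12\ln(1-2s)\le2s^2 .$$
Chernoff's bound with $s=\pm z/4$ thus gives $P(|u^{\mathrm T}(V-I)u|>z)\le2e^{-mz^2/8}$ for $0<z<1$.

Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere. Comparing volumes shows that $|\mathcal N|\le9^p$. Every unit vector is within $1/4$ of $\mathcal N$, so
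$$\|V-I\|\le\max_{u\in\mathcal N}|u^{\mathrm T}(V-I)u|+\tfrac12\|V-I\|.$$
For fixed $K$ and large $n$, the union bound now gives $P(\|V-I\|>2K\sqrt{p/m})\le2(9e^{-K^2/8})^p$. The right side tends to 0 as $K\to\infty$, uniformly in $p$. $\square$

**Proof of Theorem 1.** (i) By Lemma 2 and (C1), $\|S^{-1}\|\le h_1\|V^{-1}\|=O_p(1)$, so $\varepsilon=O_p(b_n)$ by (3). The two lemmas then show that $\kappa(\Gamma)$ and $\kappa(V)$ are both $1+O_p(b_n)$.

Put $U=W\Sigma^{1/2}$ and $A=U^{\mathrm T}U=\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$. Since $\Gamma=UVU^{\mathrm T}$, we have $\Gamma/sv_1(V)\preceq UU^{\mathrm T}\preceq\Gamma/sv_p(V)$ in the positive semidefinite order. The matrices $A$ and $UU^{\mathrm T}$ have the same eigenvalues, so
$$1\le\kappa(A)\le\kappa(\Gamma)\kappa(V)=1+O_p(b_n).$$

Next let $e_k=\Omega^{1/2}(\hat\mu_k-\mu_k)$ and $r=\|e_0\|+\|e_1\|$. Then $r=O_p(b_n)$, because $E\|e_k\|^2=p/n_k$. The vector $v=\Omega^{1/2}\hat\delta$ satisfies $\|v\|\ge\Delta_p-r$, and the $k$th argument of $\Phi$ in (2) is
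$$\frac{(-1)^ke_k^{\mathrm T}Av}{\|Av\|}-\frac{v^{\mathrm T}Av}{2\|Av\|}\;\le\;r-\frac{\|v\|}{2\kappa(A)}\;\le\;-(1-\tau)\frac{\Delta_p}{2},\tag{5}$$
where $\tau=1-1/\kappa(A)+3r/\Delta_p\ge0$. As $\Delta_p$ is bounded away from zero, $\tau=O_p(b_n)$. No rule has error below $R$, and hence
$$\Phi(-\Delta_p/2)=R\le R_n\le\Phi(-(1-\tau)\Delta_p/2).\tag{6}$$
This proves (i), since $\Phi$ is continuous and increasing.

(ii) and (iv) For $x\ge0$,
$$\frac{\phi(x)}{1+x}=\int_x^\infty\frac{1+z+z^2}{(1+z)^2}\,\phi(z)\,dz\le\Phi(-x).$$
Thus the derivative of $\ln\Phi(-x)$ is at most $1+x$ in absolute value. On the event $\tau\le1$, whose probability tends to one, (6) gives
$$0\le\ln\frac{R_n}{R}\le\frac{\tau\Delta_p}{2}\Big(1+\frac{\Delta_p}{2}\Big)=O_p(b_n\Delta_p^2).$$
Therefore $R_n/R-1=O_p(b_n\Delta_p^2)$ whenever $b_n\Delta_p^2\to0$, which proves both parts.

(iii) If $\Delta_p\to\infty$, the right side of (6) tends to 0 in probability, and so does $R_n-R$. $\square$

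### A.2. Derivation of formula (4)

Let $\Omega=I$ and $p=2q$ with $q=\lfloor\sqrt n\rfloor$. By Lemma 2, $\|S-I\|=o_p(1)$. The symmetric matrix $S^{1/2}\hat\Omega S^{1/2}$ has the same eigenvalues as $\Gamma$, so Lemma 1 and (C2) give
$$\|\hat\Omega-S^{-1}\|_F\le\|S^{-1}\|\,\|\Gamma-I\|_F=o_p(1).$$

Represent $S$ as $Z^{\mathrm T}Z/m$, where $Z=(Z_1,Z_2)$ consists of two $m\times q$ blocks of independent standard normal entries. Given $Z_1$, the $q$ columns of the off-diagonal block $S_{12}=Z_1^{\mathrm T}Z_2/m$ are independent $N(0,S_{11}/m)$ vectors, where $S_{11}=Z_1^{\mathrm T}Z_1/m$. Hence $Q=m\|S_{11}^{-1/2}S_{12}\|_F^2$ has the $\chi^2_{q^2}$ distribution, and
$$\|S-I\|_F^2\ge\|S_{12}\|_F^2\ge sv_p(S)\,Q/m\xrightarrow{P}1 .$$
It follows that $\|S^{-1}-I\|_F\ge\|S-I\|_F/\|S\|\ge1-o_p(1)$, which yields (4).

The same argument applies to a single normal sample, with $m=n$ or $n-1$. Changing the divisor of the residual variances to $n$ or $n-1$ moves $\hat\Omega$ by only $O_p(\sqrt p/n)$ in Frobenius norm.
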